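# A SHORT PROOF OF NEAR SELF-OPTIMALITY FOR A PARTIALLY OBSERVED MARKOV CHAIN WITH POSITIVE TRANSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Markov chain is observed in Gaussian noise. Its transition probabilities are bounded away from zero and depend continuously on a control and an unknown parameter, both ranging over compact sets. The accumulated cost is reported periodically. Di Masi and Stettner showed that probing finitely many controls based on approximate filters, and otherwise following the cheapest one, is almost surely nearly optimal for the long run average cost. A short self-contained proof of their theorem is given. It rests on a Harnack inequality for the discounted cost and uses no invariant measures, no filter stability and no average cost optimality equation. It also gives an explicit length for the probing intervals.

*Mathematics Subject Classification:* 93E20, 93E11, 93C40.

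*Key words and phrases:* adaptive control, partial observation, approximate filter, Harnack inequality, long run average cost.

## 1. Introduction

Let $E=\{1,\dots,s\}$, let $V$ and $A$ be compact metric spaces, and let a stochastic matrix $P^{v\alpha}$ on $E$ be given for every control $v\in V$ and parameter $\alpha\in A$. A hidden chain $x_k$ with initial law $\mu_0$ moves according to $P^{v_k\alpha_0}$. The controller does not know $\alpha_0$ and sees
$$y_k=h(x_k)+w_k,\qquad k\ge1,$$
where $h:E\to\mathbb R^s$ and $w_k$ is standard Gaussian white noise. Write $\varphi_j$ for the density of $h(j)+w_1$, and put $\mathcal Y_k=\sigma\{y_1,\dots,y_k\}$ and $\mathcal F_k=\sigma\{x_0,\dots,x_k\}\vee\mathcal Y_k$. For $\mathcal F_k$-measurable controls $v_k$ the dynamics are thus
$$\mathbf P\{x_{k+1}=j,\ y_{k+1}\in dy\mid\mathcal F_k\}=P^{v_k\alpha_0}(x_k,j)\,\varphi_j(y)\,dy.\tag{1}$$

The cost at time $k$ is $c_k=c(x_k,v_k)$, where each $c(j,\cdot)$ is continuous. After an affine change, which only rescales $\varepsilon$ below, we may suppose that $0\le c\le1$. The pathwise average cost is
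$$\mathcal J(\{v_k\})=\limsup_{n\to\infty}\,n^{-1}\sum_{k=0}^{n-1}c_k .$$

A control is *admissible* if $v_k$ is $\mathcal Y_k$-measurable. It is then given by a *strategy* $\sigma$, that is, by a constant $v_0$ and Borel maps $v_k=\sigma_k(y_1,\dots,y_k)$. Let $S$ be the simplex of probability row vectors on $E$, with states identified with point masses. Denote by $\mathbf E^{\alpha,\sigma}_\mu$ the expectation under parameter $\alpha$, strategy $\sigma$ and initial law $\mu\in S$, and set
$$J_n^\alpha(\mu,\sigma)=n^{-1}\,\mathbf E_\mu^{\alpha,\sigma}\sum_{k=0}^{n-1}c_k,\qquad \lambda^\alpha=\inf_\sigma\,\limsup_{n\to\infty}J_n^\alpha(\mu_0,\sigma).$$

The Bayes update for the parameter $\alpha$ is
$$G^\alpha(\nu,y,v)(j)=\frac{(\nu P^{v\alpha})(j)\,\varphi_j(y)}{p^\alpha(y\mid\nu,v)},\qquad p^\alpha(y\mid\nu,v)=\sum_{j}(\nu P^{v\alpha})(j)\,\varphi_j(y).$$
For $\alpha\in A$, a Borel map $u:S\to V$ and $\nu\in S$, let $\sigma[\alpha,u,\nu]$ be the strategy
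$$\pi_0=\nu,\qquad v_k=u(\pi_k),\qquad \pi_{k+1}=G^\alpha(\pi_k,y_{k+1},v_k).\tag{2}$$
It depends on the observations alone, so it can be used when the true parameter and initial law differ from $\alpha$ and $\nu$. In that case $\pi_k$ is only an *approximate filter*.

The hypotheses are those of Di Masi and Stettner [5], except that $h$ is arbitrary. The first two hold throughout, and the third is used only in Section 4.

**(A.1)** There is $\beta>0$ such that $P^{v\alpha}(i,j)\ge\beta$ for all $v,\alpha,i,j$.

**(A.2)** The map $(v,\alpha)\mapsto P^{v\alpha}$ is continuous.

**(A.3)** For a fixed integer $T\ge1$ and every $n\ge1$, the sum $c_0+\dots+c_{nT-1}$ is reported at time $nT$.

Our purpose is to reprove the main result of [5], Theorem 2 there, which states that a certain probing procedure is almost surely $\varepsilon$-optimal. As in [5], the procedure may use the cost reports, and it is compared with the admissible controls.

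In Section 2 we show that a discount-optimal law loses little when its filter is started from a wrong value. In Section 3 we allow a wrong parameter as well, and obtain finitely many laws of which one is nearly optimal over every long interval. In Section 4 a counting argument shows that the procedure does as well as that law. We use without proof only two textbook results, a measurable selection theorem and the strong law for martingales. Both are stated where they are needed.

The proof in [5] computes the transition density of the filter and derives uniform ergodicity, first for the filter and then for the state paired with an approximate filter. It also uses the average cost optimality equation and the continuity of invariant measures in the parameter. None of these steps occurs here. For adaptive control based on parameter estimation, see [6].

Several of our ingredients have a history.

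- Lemma 1 is classical discounted dynamic programming [2], [1].
- Bounds on the span of the optimal discounted value go back to Platzman [14]. The closest to ours are those of Hsu, Chuang and Arapostathis [10] and Hsu [9], which combine concavity with domination between beliefs. See [16] for a bound under (A.1), and [3] for an approach by coupling of beliefs. The first half of the proof of Proposition 1 is a bound of this kind.
- The idea that a nonnegative excess cost under a mixture controls the excess under each component appears in Hutter [11].
- Lemma 3 is a form of the simulation lemma [13]. For partially observed models see [12], and for average cost robustness through the filter kernel see [4].
- Sparse forced probing is due to Robbins [15]. Lemma 4 is a deterministic version of a comparison made by de Farias and Megiddo [7].

The simplification comes from stating the Harnack inequality for *every strategy*, and not only for the optimal value. One inequality then bounds both the span and the loss due to a wrong filter. Since Lemma 4 needs only an upper bound for a single law, no ergodic theory is required.

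## 2. A Harnack inequality for the discounted cost

Fix $0<\eta<1$ and put $\rho=1-\eta$. Define
$$R_k=\eta\sum_{l=0}^\infty\rho^lc_{k+l}\in[0,1],\qquad D^\alpha(\mu,\sigma)=\mathbf E_\mu^{\alpha,\sigma}R_0,\qquad m^\alpha=\inf_{\mu,\sigma}D^\alpha(\mu,\sigma).$$
The last infimum is taken over initial laws as well as strategies.

By (1) the model has the following *restart property*. Given $\mathcal F_k$, the process from time $k$ on is the same model, started at $x_k$ and driven by the strategy $\sigma'$ obtained from $\sigma$ by fixing $y_1,\dots,y_k$. In particular,
$$\mathbf E^{\alpha,\sigma}_\mu[R_k\mid\mathcal F_k]=D^\alpha(x_k,\sigma')\ge m^\alpha.\tag{3}$$
If $\sigma=\sigma[\alpha',u,\nu]$, then $\sigma'=\sigma[\alpha',u,\pi_k]$, with $\pi_k$ the filter used by $\sigma$.

In the proofs of this section $\alpha$ is fixed and is omitted from the notation.

**Lemma 1.** *For each $\alpha\in A$ there is a Borel map $u^\alpha:S\to V$ such that, for every $\nu\in S$, the strategy $\sigma[\alpha,u^\alpha,\nu]$ minimizes $D^\alpha(\nu,\cdot)$.*

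**Proof.** For continuous $W:S\to\mathbb R$ put
$$QW(\nu,v)=\eta\sum_j\nu(j)c(j,v)+\rho\int W(G(\nu,y,v))\,p(y\mid\nu,v)\,dy .$$
Since $p\le\sum_j\varphi_j$, this function is continuous on $S\times V$ by (A.2) and dominated convergence. Hence $W\mapsto\min_vQW(\cdot,v)$ is a $\rho$-contraction of $C(S)$. Let $W$ be its fixed point. A continuous function on a product of two compact metric spaces has a minimizer in the second variable that is Borel in the first [1, Proposition 7.33]. So there is a Borel map $u$ with $W(\nu)=QW(\nu,u(\nu))$ for all $\nu$.

Take any strategy $\sigma$ and the initial law $\nu$, and let $\pi_0=\nu$, $\pi_{k+1}=G(\pi_k,y_{k+1},v_k)$. By Bayes' formula, given $\mathcal Y_k$ the state $x_k$ has law $\pi_k$ and $y_{k+1}$ has density $p(\cdot\mid\pi_k,v_k)$. Therefore
$$\mathbf EW(\pi_k)\le\mathbf E\,QW(\pi_k,v_k)=\eta\,\mathbf Ec_k+\rho\,\mathbf EW(\pi_{k+1}),$$
with equality if $v_k=u(\pi_k)$. Multiplying by $\rho^k$ and summing gives $W(\nu)\le D(\nu,\sigma)$, with equality for $\sigma=\sigma[\alpha,u,\nu]$. ■

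The next lemma is the only place where (A.1) enters.

**Lemma 2** (Harnack inequality). *Let $\Delta(\mu,\sigma)=D^\alpha(\mu,\sigma)-\rho m^\alpha$. For every strategy $\sigma$ and all $\mu,\mu'\in S$,*
$$\Delta(\mu,\sigma)\le\eta+\beta^{-1}\Delta(\mu',\sigma).\tag{4}$$

**Proof.** Let $f(j)=\mathbf E[R_1\mid x_1=j]-m$. By (3), $f\ge0$. Given $x_1=j$, the law of $(x_k,y_k)_{k\ge1}$ does not involve $x_0$, so $f$ depends on $\sigma$ but not on the initial law. Since $R_0=\eta c_0+\rho R_1$ and $v_0$ is a constant,
$$\Delta(\mu,\sigma)=\eta\sum_j\mu(j)c(j,v_0)+\rho\sum_j(\mu P^{v_0})(j)f(j).$$
The entries of $\mu P^{v_0}$ lie in $[\beta,1]$. Hence, for every $\mu$,
$$\beta\rho\sum_jf(j)\le\Delta(\mu,\sigma)\le\eta+\rho\sum_jf(j).$$
The upper bound at $\mu$ and the lower bound at $\mu'$ give (4). ■

**Proposition 1.** *For all $\alpha\in A$ and $\mu,\nu\in S$,*
$$D^\alpha(\mu,\sigma[\alpha,u^\alpha,\nu])\le m^\alpha+3\eta/\beta^2 .$$

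**Proof.** Write $\sigma^\nu=\sigma[\alpha,u^\alpha,\nu]$. By Lemma 1 and (4), for all $\mu'$ and $\sigma$,
$$\Delta(\nu,\sigma^\nu)\le\Delta(\nu,\sigma)\le\eta+\beta^{-1}\Delta(\mu',\sigma).$$
The infimum of $\Delta$ is $m-\rho m=\eta m\le\eta$, so $\Delta(\nu,\sigma^\nu)\le\eta(1+\beta^{-1})$. Applying (4) once more, now to the strategy $\sigma^\nu$, we get
$$\Delta(\mu,\sigma^\nu)\le\eta(1+\beta^{-1}+\beta^{-2})\le3\eta/\beta^2 .$$
Finally, $D=\Delta+\rho m\le\Delta+m$. ■

## 3. Nearly optimal controls based on approximate filters

We now vary the parameter of the chain while keeping the strategy fixed. A filter built into the strategy keeps its own parameter, so two different filters never have to be compared. Put
$$d(\alpha,\alpha')=\max_{v,i}\sum_j|P^{v\alpha}(i,j)-P^{v\alpha'}(i,j)|.$$

**Lemma 3.** *If $d(\alpha,\alpha')\le\eta^2$, then $|D^\alpha(\mu,\sigma)-D^{\alpha'}(\mu,\sigma)|\le\eta$ for all $\mu$ and $\sigma$. Consequently, $|m^\alpha-m^{\alpha'}|\le\eta$.*

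**Proof.** The vector $(x_0,x_1,y_1,\dots,x_k,y_k)$ has density
$$\mu(x_0)\prod_{l=0}^{k-1}P^{v_l\alpha}(x_l,x_{l+1})\,\varphi_{x_{l+1}}(y_{l+1}),$$
where the $v_l$ are fixed functions of the observations. Replace $\alpha$ by $\alpha'$ in one factor at a time. Each replacement changes the density by at most $\eta^2$ in $L^1$. As $c_k$ is a fixed $[0,1]$-valued function of the vector, its expectation changes by at most $k\eta^2$ in all. Thus $D$ changes by at most $\eta^3\sum_kk\rho^k=\eta\rho\le\eta$. ■

**Theorem 1.** *Assume (A.1) and (A.2). Let $0<\varepsilon\le1$ and $n_\varepsilon=10/(\varepsilon\beta^2)$. There are $\alpha_1,\dots,\alpha_r\in A$ and Borel maps $u_1,\dots,u_r:S\to V$ such that every $\alpha\in A$ has an index $i$ with*
$$J_n^\alpha(\mu,\sigma[\alpha_i,u_i,\nu])\le\lambda^\alpha+\varepsilon\qquad\text{for all }\mu,\nu\in S,\ n\ge n_\varepsilon.\tag{5}$$
*Moreover, for all $\alpha$, $\mu$, $\sigma$ and $n\ge1$,*
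$$J_n^\alpha(\mu,\sigma)\ge\lambda^\alpha-\varepsilon-n_\varepsilon/n.\tag{6}$$

**Proof.** Take $\eta=1/n_\varepsilon$. By (A.2) and compactness, finitely many of the open sets $\{\alpha:d(\alpha,\alpha')<\eta^2\}$ cover $A$. Let $\alpha_1,\dots,\alpha_r$ be their centres and let $u_i=u^{\alpha_i}$.

Fix $\alpha$ and choose $i$ with $d(\alpha,\alpha_i)<\eta^2$. Lemma 3 and Proposition 1 give, for all $\mu$ and $\nu$,
$$D^\alpha(\mu,\sigma[\alpha_i,u_i,\nu])\le m^{\alpha_i}+3\eta/\beta^2+\eta\le m^\alpha+5\eta/\beta^2=m^\alpha+\varepsilon/2.\tag{7}$$

To pass to undiscounted costs, sum the identities $\eta c_k=R_k-\rho R_{k+1}$ over $k<n$ and take expectations:
$$J^\alpha_n(\mu,\sigma)=\frac1n\sum_{k=1}^n\mathbf ER_k+\frac{\mathbf ER_0-\mathbf ER_n}{n\eta}.\tag{8}$$
For any strategy, (3) puts every $\mathbf ER_k$ in $[m^\alpha,1]$. Hence
$$J_n^\alpha(\mu,\sigma)\ge m^\alpha-n_\varepsilon/n.\tag{9}$$
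For $\sigma=\sigma[\alpha_i,u_i,\nu]$, (3) and (7) put every $\mathbf ER_k$ in $[m^\alpha,m^\alpha+\varepsilon/2]$. Hence
$$J_n^\alpha(\mu,\sigma[\alpha_i,u_i,\nu])\le m^\alpha+\frac\varepsilon2+\frac{\varepsilon\,n_\varepsilon}{2n}\le m^\alpha+\varepsilon\qquad(n\ge n_\varepsilon).\tag{10}$$
Letting $n\to\infty$ in (9) and (10) shows that $m^\alpha\le\lambda^\alpha\le m^\alpha+\varepsilon$. Now (10) gives (5), and (9) gives (6). ■

We shall use the strong law for martingales in the following form [8, Section VII.9, Theorem 3]. If $(\mathcal G_l)$ is a filtration and $\xi_l$ is $[0,1]$-valued and $\mathcal G_{l+1}$-measurable, then
$$n^{-1}\sum_{l<n}\bigl(\xi_l-\mathbf E[\xi_l\mid\mathcal G_l]\bigr)\to0\quad\text{a.s.}\tag{11}$$

Given an integer $L\ge1$, call $\{lL,\dots,(l+1)L-1\}$ *block $l$*. Let $Z_l$ be the average of $c_k$ over this block, and put $\mathcal G_l=\mathcal F_{lL}$. Then $Z_l$ is $\mathcal G_{l+1}$-measurable. Since $c$ is bounded, the averages of the $Z_l$ and of the $c_k$ have the same upper and lower limits.

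**Corollary 1.** *Under (A.1) and (A.2), every admissible control satisfies*
$$\liminf_{n\to\infty}\,n^{-1}\sum_{k=0}^{n-1}c_k\ge\lambda^{\alpha_0}\quad\text{a.s.}$$

**Proof.** Take $L\ge n_\varepsilon/\varepsilon$. The restart property and (6) give $\mathbf E[Z_l\mid\mathcal G_l]\ge\lambda^{\alpha_0}-2\varepsilon$. Apply (11) and let $\varepsilon\to0$ along a sequence. ■

## 4. The adaptive procedure

The procedure of [5] is determined by pairs $(\alpha_i,u_i)$, $i=1,\dots,r$, a block length $L=MT$ with $M$ a positive integer, and integers $k_n\ge r$ such that
$$n/b_n\to0,\qquad\text{where } b_0=0,\quad b_n=k_1+\dots+k_n .$$
The controller runs the $r$ approximate filters $\pi^i_{k+1}=G^{\alpha_i}(\pi_k^i,y_{k+1},v_k^*)$ from arbitrary initial values. At the start of block $l$ it selects an index $i_l$, and throughout that block it applies
$$v_k^*=u_{i_l}(\pi_k^{i_l}).$$

Let $\bar Z_i(l)$ be the mean of those among $Z_0,\dots,Z_{l-1}$ that were incurred with index $i$. By (A.3), it is known when block $l$ begins. The index is selected as follows.

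- If $l=b_n+i-1$ with $n\ge0$ and $1\le i\le r$, then block $l$ is a *testing block* and $i_l=i$.
- Otherwise $i_l$ minimizes $\bar Z_i(l)$ over $i$, with ties broken by a fixed rule.

Every index is tested in one of the first $r$ blocks and infinitely often afterwards. The testing blocks have density zero, because for $b_n\le l<b_{n+1}$ at most $r(n+1)$ of them precede block $l$.

The analysis of the selection rule is deterministic.

**Lemma 4.** *Let $Z_l\in[0,1]$ and $i_l\in\{1,\dots,r\}$, $l\ge0$, be any sequences. Suppose that, for $l$ outside a set $B$ of density zero, all the means $\bar Z_i(l)$ are defined and $i_l$ minimizes them. Then, for every index $i^*$,*
$$\limsup_{n\to\infty}\,n^{-1}\sum_{l<n}Z_l\le\limsup_{l\to\infty}\bar Z_{i^*}(l).$$

**Proof.** Let $a$ exceed the right-hand side. After adding finitely many elements to $B$, we have $\bar Z_{i^*}(l)\le a$ for all $l\notin B$. Put
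$$e_i(n)=\sum_{l<n,\ i_l=i}(Z_l-a).$$
At step $l$ only $e_{i_l}$ changes, and it grows by at most $1$. If $l\notin B$, then $\bar Z_{i_l}(l)\le\bar Z_{i^*}(l)\le a$, so $e_{i_l}(l)\le0$ and $e_{i_l}(l+1)\le1$. By induction, $e_i(n)\le1+|B\cap[0,n)|$ for all $i$ and $n$. Summing over $i$, we obtain
$$\sum_{l<n}(Z_l-a)\le r\bigl(1+|B\cap[0,n)|\bigr)=o(n).\qquad■$$

**Theorem 2.** *Assume (A.1)–(A.3) and let $0<\varepsilon\le1$. Run the procedure with the pairs of Theorem 1 and any $L=MT\ge10/(\varepsilon\beta^2)$. Then, whatever $\alpha_0\in A$ and $\mu_0\in S$ are,*
$$\mathcal J(\{v_k^*\})\le\lambda^{\alpha_0}+\varepsilon\le\inf_{\{v_k\}}\mathcal J(\{v_k\})+\varepsilon\quad\text{a.s.},\tag{12}$$
*where the infimum is the essential infimum over admissible controls. The same holds for any other pairs and block length such that, for some index $i^*$,*
$$J_L^{\alpha_0}(j,\sigma[\alpha_{i^*},u_{i^*},\nu])\le\lambda^{\alpha_0}+\varepsilon\qquad\text{for all }j\in E,\ \nu\in S.\tag{13}$$

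**Proof.** The pairs of Theorem 1 satisfy (13) by (5), so it suffices to prove (12) under (13). The second inequality in (12) is Corollary 1.

The index $i_l$ and the filters at time $lL$ are $\mathcal G_l$-measurable. On $\{i_l=i^*\}$, the controls in block $l$ are those of the strategy $\sigma[\alpha_{i^*},u_{i^*},\pi^{i^*}_{lL}]$ applied to the observations after time $lL$. On this event, (1) and (13) therefore give
$$\mathbf E[Z_l\mid\mathcal G_l]=J_L^{\alpha_0}\bigl(x_{lL},\sigma[\alpha_{i^*},u_{i^*},\pi^{i^*}_{lL}]\bigr)\le\lambda^{\alpha_0}+\varepsilon .$$

Let $\tau_0<\tau_1<\dots$ be the blocks in which $i^*$ is used. These are stopping times for $(\mathcal G_l)$, and they are finite because $i^*$ is tested infinitely often. The variable $Z_{\tau_n}$ is $\mathcal G_{\tau_{n+1}}$-measurable, and $\mathbf E[Z_{\tau_n}\mid\mathcal G_{\tau_n}]\le\lambda^{\alpha_0}+\varepsilon$. By (11),
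$$\limsup_{l\to\infty}\bar Z_{i^*}(l)\le\lambda^{\alpha_0}+\varepsilon\quad\text{a.s.}$$
Lemma 4, applied to each trajectory with $B$ the set of testing blocks, gives the first inequality in (12). ■

Since the costs are bounded, Fatou's lemma yields the result for the expected cost, which is Corollary 6 of [5].

**Corollary 2.** *Under the assumptions of Theorem 2,*
$$\limsup_{n\to\infty}\,n^{-1}\,\mathbf E\sum_{k=0}^{n-1}c(x_k,v_k^*)\le\lambda^{\alpha_0}+\varepsilon .\qquad■$$

**Remark 1.** Theorem 2 also covers every choice of data permitted in [5]. There, one of the pairs is required to have long run cost at most $\lambda^{\alpha_0}+\varepsilon/4$ [5, Corollary 5]. The integer $M$ is required to bring the expected block average within $\varepsilon/4$ of that cost, from every initial state and filter value [5, (37)]. These two requirements imply (13). The existence of suitable data is supplied here by Theorem 1, independently of [5].

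**Remark 2.** The proofs use only that the $\varphi_j$ are positive probability densities. The results therefore hold, with the same block length, for any such observation densities. In particular, the indicator form of $h$ assumed in [5] is not needed.
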